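\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\let\eps\varepsilon
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\hbalpha}{\widehat{\boldsymbol{\alpha}}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bi}{\mathbf i}
\newcommand{\bj}{\mathbf j}
\newcommand{\rM}{\mathrm M}
\newcommand{\rU}{\mathrm U}
\newcommand{\rY}{\mathrm Y}
\newcommand{\tu}{\widetilde u}
\newcommand{\tz}{\widetilde z}
\newcommand{\Cinv}{C_{\rm inv}}
\newcommand{\norm}[1]{|\hskip-0.25ex|\hskip-0.25ex|#1|\hskip-0.25ex|\hskip-0.25ex|}

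\begin{document}
\title{A short proof of the a priori estimate for a tensor ROM\\ of parametric parabolic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A low-rank tensor decomposition (LRTD) of the snapshots of a parametric PDE provides a reduced order model (ROM) with its own basis for each parameter value. For coercive linear parabolic problems with smooth data and solutions, discretized by backward Euler and finite elements on quasi-uniform meshes, Mamonov and Olshanskii bounded the error of this ROM uniformly over the parameter domain. This paper derives their estimate from one discrete energy inequality, the Eckart--Young theorem, and basic properties of finite element spaces. The proof needs no maximum-norm estimates, no higher regularity of the parameter derivatives of the solution, and no perturbation theory for singular values. The original condition linking the time step to the mesh size is removed. The constant of an inverse inequality appears squared, as it also does when the original argument is followed through. An example shows that the first power printed in the original statement is false under its hypotheses.
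\end{abstract}

\section{Introduction}
The error of a projection-based reduced order model depends on how well a space learned from data approximates the solution. For proper orthogonal decomposition (POD), estimates of this kind go back to Kunisch and Volkwein~\cite{KV}. They are harder to obtain when the solution corresponds to a parameter value for which no snapshots were computed.

Mamonov and Olshanskii introduced a ROM that builds a parameter-specific space by interpolation in a compressed snapshot tensor~\cite{MO22}. In \cite[Theorem~6.1]{MO} they bounded its error for linear parabolic problems, uniformly over sampled and unsampled parameters. Later studies treat tensor ROMs with weighted inner products and radial basis interpolation~\cite{VCG}, and tensor surrogates for inverse problems~\cite{IMO}. Out-of-sample bounds are also available for POD~\cite{GGN}, in terms of parameter derivatives of the finite element solution, and for localized reduced bases~\cite{BG}. These works concern other methods or error measures, and we know of no second proof of the theorem in \cite{MO}.

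The most demanding step in \cite{MO} is a maximum-norm bound for the parameter derivatives of the finite element solution, which is needed because the snapshots are interpolated entry by entry. That bound rests on parabolic regularity theory in anisotropic Sobolev spaces, a finite element convergence analysis for each parameter derivative, the $L^\infty$-stability of the $L^2$-projection, and a discrete Sobolev inequality. It requires $\Delta t\le c|\ln h|^{-1/2}$ in two dimensions and $\Delta t\le ch^{1/2}$ in three. A further step compares exact and computed singular values by Mirsky's theorem.

Here both steps are avoided. The idea is to regard a whole discrete trajectory as one vector in a Hilbert space. Its interpolation error is then controlled by parameter derivatives in the norm of that space, and these obey the same energy inequality that bounds the Galerkin error. Singular values need not be compared, because the truncated SVD of the interpolated trajectory can be tested directly against the best low-rank approximation of the true one.

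These devices are known individually. Induction on parameter derivatives with the Leibniz rule is standard for parametric PDEs~\cite{CDS,KS}. The comparison of low-rank approximations is familiar in numerical linear algebra; see \cite{AM} and \cite[Corollary~2]{DI}. We keep from \cite{MO22,MO} the separation of compression and interpolation errors, and from \cite{MO} the error splitting by the $L^2$-projection, for which see also \cite{CH,Egger}. Our contribution is the observation that together they give the whole theorem, under weaker assumptions on the data and for any time step.

One correction to the statement is necessary. In \cite{MO} the constant $\Cinv$ is defined by an inequality $\|v\|_1\le\Cinv\|v\|_0$, while the bound for the \emph{squared} error is printed with $\Cinv$ to the first power. The proof there yields $\Cinv^2$. We prove the estimate with $\Cinv^2$ and show that no smaller power is possible under the same hypotheses.

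Section~\ref{s:setup} states the problem and the assumptions. Sections~\ref{s:prelim} and~\ref{s:TROM} describe the snapshot tensor and the ROM. The proof occupies Sections~\ref{s:analysis} and~\ref{s:error}. Section~\ref{s:example} contains the example concerning $\Cinv$.

\section{Problem formulation}\label{s:setup}
Let $\Omega\subset\R^d$, $d=2,3$, be a bounded Lipschitz domain and let $\cA\subset\R^D$ be a compact box. We write $\|\cdot\|_0$ and $\|\cdot\|_1$ for the $L^2(\Omega)$ and $H^1(\Omega)$ norms, $(\cdot,\cdot)_0$ and $(\cdot,\cdot)_1$ for their inner products, and $\|\cdot\|_{-1}$ for the dual norm on $H^{-1}(\Omega)$. For $\balpha\in\cA$, the function $u$ solves
\begin{equation}\label{PDE}
u_t+\cL(t,\balpha)u=f(t,\balpha),\quad t\in(0,T),\qquad u(0)=u_0(\balpha).
\end{equation}
The linear operator $\cL:H^1_0(\Omega)\to H^{-1}(\Omega)$ and the functional $f\in H^{-1}(\Omega)$ are continuous in $t$. With positive constants independent of $t$ and $\balpha$,
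\begin{equation}\label{coerc}
c_a\|v\|_1^2\le\langle\cL v,v\rangle,\qquad \|\cL v\|_{-1}\le C_a\|v\|_1\qquad\forall\,v\in H^1_0(\Omega).
\end{equation}
We fix integers $m,p\ge1$ and make two smoothness assumptions.
\begin{itemize}
\item[(A1)] As functions of $\balpha\in\cA$, the data $\cL(t,\cdot)$, $f(t,\cdot)$ and $u_0$ are of class $C^p$ in the operator norm, in $H^{-1}(\Omega)$ and in $H^1_0(\Omega)$, respectively. Their $C^p$ norms are bounded uniformly in $t$.
\item[(A2)] The solution belongs to $C([0,T];H^{m+1}(\Omega)\cap H^1_0(\Omega))$ and
\[
\sup_{\balpha\in\cA}\Big(\max_{0\le t\le T}\|u(t)\|_{H^{m+1}}+\int_0^T\|u_{tt}\|_0\,dt\Big)<\infty.
\]
\end{itemize}

\begin{remark}[The hypotheses of \cite{MO}]
Both assumptions hold in the setting of \cite[Sections~2 and~5.1]{MO}. There the coefficients of $\cL$ are $C^\infty$, and the parameter derivatives of $f$ and $u_0$ are bounded in spaces embedded in $C([0,T];L^2)$ and $H^2\cap H^1_0$, which gives (A1). Condition (2.5) of \cite{MO} bounds $u_t$ in $L^1(0,T;H^{m+1})$ and $u_{tt}$ in $L^1(0,T;L^2)$. The bound (5.8), with the indices used there, controls $u$ in $L^2(0,T;H^{m+1})$. Together they give (A2).
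\end{remark}

Let $V_h\subset H^1_0(\Omega)$ be the Lagrange finite element space of degree $m$ on a shape-regular quasi-uniform triangulation of size $h$, and let $M=\dim V_h$. A function $v\in V_h$ with nodal vector $\mathbf v\in\R^M$ satisfies the standard inequalities~\cite{BS}
\begin{equation}\label{FE}
c_0h^d|\mathbf v|^2\le\|v\|_0^2\le c_1h^d|\mathbf v|^2,\qquad \|v\|_1\le Ch^{-1}\|v\|_0,
\end{equation}
where $|\cdot|$ is the Euclidean norm. As in \cite{MO}, we use a linear interpolation operator $I_h:H^1_0(\Omega)\to V_h$, such as that of \cite{SZ}, with
\begin{equation}\label{Ih}
\|I_hv\|_0\le C\|v\|_1,\qquad \|v-I_hv\|_0+h\|v-I_hv\|_1\le Ch^{m+1}\|v\|_{H^{m+1}}.
\end{equation}
(For nodal interpolation, use $H^2\cap H^1_0$ in the first inequality and for $u_0$ in (A1).)

Put $\Delta t=T/N$, $t_n=n\Delta t$, $\cL^n=\cL(t_n,\balpha)$ and $f^n=f(t_n,\balpha)$. For a sequence $w^0,\dots,w^N$ define
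\[
B^n(w,v)=\Big(\frac{w^n-w^{n-1}}{\Delta t},v\Big)_0+\langle\cL^nw^n,v\rangle.
\]
The full order model (FOM) determines $u_h^n=u_h^n(\balpha)\in V_h$ from
\begin{equation}\label{FOM}
B^n(u_h,v)=\langle f^n,v\rangle\quad\forall\,v\in V_h,\ n=1,\dots,N,\qquad u_h^0=I_hu_0.
\end{equation}
Throughout, $C$ denotes a constant independent of $\balpha$, $h$ and $\Delta t$, and of the sampling grid, the compressed tensor, its accuracy $\eps$ and the reduced dimension $\ell$ introduced below.

\section{Linear algebra preliminaries and LRTD}\label{s:prelim}
We call $y=(y^1,\dots,y^N)$ a trajectory and set
\[
\norm{y}_s^2=\Delta t\sum_{n=1}^N\|y^n\|_s^2,\qquad s=-1,0,1.
\]
An initial value $y^0$ is not counted as part of the trajectory. The $L^2$-orthogonal projection on a subspace $W$ is denoted by $P_W$ and acts on trajectories term by term.

A trajectory $y\in V_h^N$ is represented by the matrix $\rY\in\R^{M\times N}$ of its nodal vectors, and by the rank of $y$ we mean the rank of $\rY$. If $\rM$ is the mass matrix, then \eqref{FE} gives
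\begin{equation}\label{equiv}
c_0h^d\Delta t\,\|\rY\|_F^2\le\norm{y}_0^2=\Delta t\,\|\rM^{1/2}\rY\|_F^2\le c_1h^d\Delta t\,\|\rY\|_F^2,
\end{equation}
with $\|\cdot\|_F$ the Frobenius norm. We use the Eckart--Young theorem~\cite{EY}: the SVD of a matrix truncated after $\ell$ terms is a best Frobenius approximation of rank at most $\ell$, and its squared error is the sum of the squares of the discarded singular values.

Let $\{\hbalpha_k\}\subset\cA$ be a Cartesian grid indexed by $k=(k_1,\dots,k_D)$. Denote its largest step in direction $i$ by $\delta_i$, and put $\delta^p=\sum_{i=1}^D\delta_i^p$. The snapshot tensor $\bPhi$ has the matrices of the trajectories $u_h(\hbalpha_k)$ as its space--time slices. An LRTD replaces it by a tensor $\widetilde\bPhi$, whose slices represent trajectories $\tu_k\in V_h^N$. The tensor format is arbitrary. The only requirement is condition (3.9) of \cite{MO}, which in our notation is
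\begin{equation}\label{LRTD}
\max_k\norm{u_h(\hbalpha_k)-\tu_k}_0\le\eps\max_k\norm{u_h(\hbalpha_k)}_0.
\end{equation}
The universal space $\widetilde U_h\subset V_h$ is the span of all the functions $\tu_k^n$.

\section{LRTD--ROM}\label{s:TROM}
Interpolation in the parameter domain is given by weights $\omega_k(\balpha)$. As in \cite{MO}, it is assumed to be stable and of order $p$: for all $\balpha\in\cA$ and all scalar functions $g\in C^p(\cA)$,
\begin{equation}\label{interp}
\sum_k|\omega_k(\balpha)|\le C,\qquad
\Big|g(\balpha)-\sum_k\omega_k(\balpha)g(\hbalpha_k)\Big|\le C\delta^p\|g\|_{C^p(\cA)}.
\end{equation}
The weights in \cite{MO} are products of one-dimensional weights, for instance those of Lagrange interpolation at the $p$ nearest nodes. For any $\balpha\in\cA$ form the trajectory
\[
\tu(\balpha)=\sum_k\omega_k(\balpha)\,\tu_k
\]
and denote its matrix by $\widetilde\Phi(\balpha)$. The local space $V_h^\ell(\balpha)\subset\widetilde U_h$ is spanned by the finite element functions whose nodal vectors are $\ell$ leading left singular vectors of $\widetilde\Phi(\balpha)$. The inclusion in $\widetilde U_h$ is automatic for $\ell\le\operatorname{rank}\widetilde\Phi(\balpha)$. For larger $\ell$ it is part of the construction; see \cite[Remark~3]{MO}.

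With $P_\ell$ the $L^2$-projection on $V_h^\ell(\balpha)$, the ROM solution $u_\ell^n\in V_h^\ell(\balpha)$ is defined by
\begin{equation}\label{ROM}
B^n(u_\ell,v)=\langle f^n,v\rangle\quad\forall\,v\in V_h^\ell(\balpha),\ n=1,\dots,N,\qquad u_\ell^0=P_\ell u_0.
\end{equation}

\section{Approximation estimate}\label{s:analysis}
The aim of this section is to bound $u_h-P_\ell u_h$. We begin with the energy inequality, which will serve again in Section~\ref{s:error}.

\subsection{Stability and $\balpha$-uniform estimates for the FOM}

\begin{lemma}\label{L:energy}
Let $W\subset V_h$ be a subspace, and let $g^n\in H^{-1}(\Omega)$ and $r^n\in L^2(\Omega)$. If $w^0,\dots,w^N\in W$ satisfy $B^n(w,v)=\langle g^n,v\rangle+(r^n,v)_0$ for all $v\in W$ and $n=1,\dots,N$, then
\[
\norm{w}_1\le C\Big(\|w^0\|_0+\norm{g}_{-1}+\Delta t\sum_{n=1}^N\|r^n\|_0\Big),
\]
where $C$ depends only on $c_a$.
\end{lemma}
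\begin{proof}
Suppose first that $r=0$. Taking $v=2\Delta t\,w^n$ and using \eqref{coerc} and Young's inequality, we get
\[
\|w^n\|_0^2-\|w^{n-1}\|_0^2+c_a\Delta t\|w^n\|_1^2\le c_a^{-1}\Delta t\|g^n\|_{-1}^2.
\]
Summation over $n$ gives the claim. The response to a single load $r^j$ vanishes for $n<j$. For $n\ge j$ it solves the homogeneous scheme started at $t_{j-1}$ from $\Delta t\,P_Wr^j$, so by the first case its norm is at most $C\Delta t\|r^j\|_0$. The general case follows by superposition.
\end{proof}

\begin{lemma}\label{L:param}
Under {\rm(A1)}, the map $\balpha\mapsto u_h(\balpha)$ is of class $C^p$, and $\norm{D_\alpha^\bj u_h(\balpha)}_1\le C$ for all $\balpha\in\cA$ and all multi-indices $|\bj|\le p$.
\end{lemma}
\begin{proof}
Each step of \eqref{FOM} is an invertible linear system with $C^p$ entries, so $u_h$ is $C^p$. By the Leibniz rule, $w=D_\alpha^\bj u_h$ satisfies $B^n(w,v)=\langle g^n,v\rangle$ for $v\in V_h$, with
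\[
w^0=I_hD_\alpha^\bj u_0,\qquad
g^n=D_\alpha^\bj f^n-\sum_{\bi\le\bj,\ \bi\ne\bj}\binom{\bj}{\bi}\big(D_\alpha^{\bj-\bi}\cL^n\big)D_\alpha^\bi u_h^n.
\]
Lemma~\ref{L:energy}, (A1) and \eqref{Ih} give $\norm{D_\alpha^\bj u_h}_1\le C\big(1+\sum_{|\bi|<|\bj|}\norm{D_\alpha^\bi u_h}_1\big)$. The sum is empty for $\bj=0$, and induction on $|\bj|$ completes the proof.
\end{proof}

\subsection{Interpolation of trajectories}

\begin{lemma}\label{L:interp}
Under {\rm(A1)}, \eqref{LRTD} and \eqref{interp}, we have $\norm{u_h(\balpha)-\tu(\balpha)}_0\le C(\eps+\delta^p)$ for all $\balpha\in\cA$.
\end{lemma}
\begin{proof}
Fix $\balpha$ and write
\[
u_h(\balpha)-\tu(\balpha)=y+\sum_k\omega_k(\balpha)\big(u_h(\hbalpha_k)-\tu_k\big),\qquad
y=u_h(\balpha)-\sum_k\omega_k(\balpha)u_h(\hbalpha_k).
\]
The sum in the first formula has norm at most $C\eps$, by \eqref{LRTD}, \eqref{interp} and Lemma~\ref{L:param} with $\bj=0$. To bound $y$, keep it fixed and consider the scalar function $g(\bbeta)=\Delta t\sum_{n=1}^N(u_h^n(\bbeta),y^n)_0$. Lemma~\ref{L:param} gives $\|g\|_{C^p(\cA)}\le C\norm{y}_0$. Hence, by \eqref{interp},
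\[
\norm{y}_0^2=g(\balpha)-\sum_k\omega_k(\balpha)g(\hbalpha_k)\le C\delta^p\norm{y}_0.\qedhere
\]
\end{proof}

\subsection{Gramian matrices and the local space}
The estimate involves two quantities from \cite{MO}. Let $\rU(\balpha)$ be the matrix of $u_h(\balpha)$, and let $\lambda_1(\balpha)\ge\dots\ge\lambda_N(\balpha)\ge0$ be the eigenvalues of the Gramian $N^{-1}\rU(\balpha)^T\rM\rU(\balpha)$. The first quantity is
\[
\Lambda_{\ell+1}=\sup_{\balpha\in\cA}\sum_{i>\ell}\lambda_i(\balpha).
\]
The Eckart--Young theorem for $\rM^{1/2}\rU(\balpha)$ shows that
\begin{equation}\label{best}
\min_{\operatorname{rank}z\le\ell}\norm{u_h(\balpha)-z}_0^2=T\sum_{i>\ell}\lambda_i(\balpha)\le T\Lambda_{\ell+1}.
\end{equation}
The second quantity is the smallest constant $\Cinv$ such that, for every $\balpha\in\cA$,
\begin{equation}\label{inv}
\|v\|_1\le\Cinv\|v\|_0\qquad\forall\,v\in\operatorname{span}\{u_h^1(\balpha),\dots,u_h^N(\balpha)\}+\widetilde U_h.
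\end{equation}

\begin{theorem}\label{Th:approx}
Under {\rm(A1)}, \eqref{LRTD} and \eqref{interp}, for all $\balpha\in\cA$,
\[
\norm{u_h-P_\ell u_h}_1\le C\,\Cinv\big(\eps+\delta^p+\Lambda_{\ell+1}^{1/2}\big).
\]
\end{theorem}
\begin{proof}
Let $z$ attain the minimum in \eqref{best}. Let $\tz$ be the trajectory given by the SVD of $\widetilde\Phi(\balpha)$ truncated after $\ell$ terms, so that $\tz^n\in V_h^\ell(\balpha)$. In the Frobenius norm $\tz$ is at least as close to $\tu$ as $z$ is. By \eqref{equiv}, therefore, $\norm{\tu-\tz}_0\le\kappa\norm{\tu-z}_0$ with $\kappa=(c_1/c_0)^{1/2}$. It follows that
\begin{align*}
\norm{u_h-P_\ell u_h}_0\le\norm{u_h-\tz}_0
&\le\norm{u_h-\tu}_0+\kappa\norm{\tu-z}_0\\
&\le(1+\kappa)\norm{u_h-\tu}_0+\kappa\norm{u_h-z}_0.
\end{align*}
Bound the last two terms by Lemma~\ref{L:interp} and \eqref{best}, and apply \eqref{inv} to each $u_h^n-P_\ell u_h^n$.
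\end{proof}

\section{Error estimate}\label{s:error}
One comparison covers both the ROM error and the FOM error. Let $W\subset V_h$ be a subspace, and suppose that $z^0,\dots,z^N\in H^1_0(\Omega)$ and $w^0,\dots,w^N\in W$ satisfy
\[
B^n(z-w,v)=(r^n,v)_0\qquad\forall\,v\in W,\ n=1,\dots,N.
\]
Since $P_Wz^n-z^n$ is $L^2$-orthogonal to $W$, the sequence $P_Wz-w$ solves
\[
B^n(P_Wz-w,v)=\langle\cL^n(P_Wz^n-z^n),v\rangle+(r^n,v)_0\qquad\forall\,v\in W.
\]
Lemma~\ref{L:energy}, \eqref{coerc} and the triangle inequality give
\begin{equation}\label{Cea}
\norm{z-w}_1\le C\Big(\norm{z-P_Wz}_1+\|P_Wz^0-w^0\|_0+\Delta t\sum_{n=1}^N\|r^n\|_0\Big).
\end{equation}
We apply \eqref{Cea} twice. Both times the initial term equals $\|P_W(u_0-I_hu_0)\|_0$, which is at most $Ch^m$ by \eqref{Ih} and (A2).

First take $z=u_h$, $w=u_\ell$ and $W=V_h^\ell(\balpha)$. Then $r=0$ by \eqref{FOM} and \eqref{ROM}, and Theorem~\ref{Th:approx} yields
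\begin{equation}\label{errROM}
\norm{u_h-u_\ell}_1\le C\Big(h^m+\Cinv\big(\eps+\delta^p+\Lambda_{\ell+1}^{1/2}\big)\Big).
\end{equation}

The second application recovers the classical FOM estimate (cf.~\cite{Thomee}), which is quoted without proof in \cite{MO}. Take $z^n=u(t_n)$, $w=u_h$ and $W=V_h$. Now $r^n=(z^n-z^{n-1})/\Delta t-u_t(t_n)$, and Taylor's formula gives $\|r^n\|_0\le\int_{t_{n-1}}^{t_n}\|u_{tt}\|_0\,dt$. By \eqref{FE}, \eqref{Ih} and (A2),
\[
\|z^n-P_Wz^n\|_1\le\|z^n-I_hz^n\|_1+Ch^{-1}\|P_W(I_hz^n-z^n)\|_0\le Ch^m.
\]
Writing $u$ also for the trajectory $(u(t_n))_{n=1}^N$, we obtain
\begin{equation}\label{errFOM}
\norm{u-u_h}_1\le C(\Delta t+h^m).
\end{equation}
Adding \eqref{errROM} and \eqref{errFOM} and squaring proves the main result.

\begin{theorem}\label{Th:main}
Let problem \eqref{PDE} satisfy \eqref{coerc}, {\rm(A1)} and {\rm(A2)}, and let it be discretized as in Section~\ref{s:setup}. Assume that the compressed tensor satisfies \eqref{LRTD} and the parameter interpolation satisfies \eqref{interp}. Then, for every time step $\Delta t=T/N$, the solution of \eqref{ROM} obeys
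\begin{equation}\label{main}
\sup_{\balpha\in\cA}\Delta t\sum_{n=1}^N\|u(t_n)-u_\ell^n\|_1^2
\le C\Big(\Delta t^2+h^{2m}+\Cinv^2\big(\eps^2+\delta^{2p}+\Lambda_{\ell+1}\big)\Big),
\end{equation}
where $C$ does not depend on $h$, $\Delta t$, $\delta$, $\ell$ or $\eps$.
\end{theorem}

\begin{remark}
Assumption (A1) was used only to obtain $u_h\in C^p$ with $\norm{D_\alpha^\bj u_h}_0\le C$ for $|\bj|\le p$. Since $\Omega$ is bounded, this also follows from the maximum-norm condition (5.1) of \cite{MO}. The theorem thus remains true if that condition is postulated in place of (A1).
\end{remark}

\section{An example}\label{s:example}
Estimate \eqref{main} takes the form printed in \cite[Theorem~6.1]{MO} if the inverse inequality is normalized as $\|v\|_1^2\le\Cinv\|v\|_0^2$. With the normalization \eqref{inv}, which is the one stated in \cite{MO}, the square is necessary.

\begin{proposition}
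There is a problem \eqref{PDE} with $C^\infty$ data and solution for which Theorem~\ref{Th:main} fails if $\Cinv^2$ is replaced by $\Cinv^\theta$ with any $0\le\theta<2$, even under the restriction $\Delta t\le h$.
\end{proposition}
\begin{proof}
Fix $\varphi\in C_0^\infty(\Omega)$ with $\|\varphi\|_1=1$. Let $\cL=-\Delta$, $f=-\Delta\varphi$ and $u_0=\varphi$, so that $u=\varphi$ for all $t$ and $\balpha$. Let $h\to0$ with $\Delta t\le h$ and $\delta^p\le h$, using local Lagrange interpolation on uniform parameter grids. Take $\ell=1$.

Let $\xi_h$ be a nodal basis function scaled so that $\|\xi_h\|_1=1$. Its support has diameter $O(h)$, so $\|\xi_h\|_0\le Ch$ by the Friedrichs inequality. Put $\psi_h=I_h\varphi+\xi_h$ and let $\widetilde\bPhi$ be the rank-one tensor with $\tu_k^n=\psi_h$ for all $k$ and $n$. Then $V_h^1(\balpha)=\operatorname{span}\{\psi_h\}$.

By \eqref{errFOM} and \eqref{Ih}, we have $\norm{u_h-\tu_k}_0\le Ch$ and $\norm{u_h}_0\to T^{1/2}\|\varphi\|_0>0$. Hence \eqref{LRTD} holds with $\eps=O(h)$, and the equality in \eqref{best} gives $\Lambda_2=O(h^2)$. Since $\Cinv\le Ch^{-1}$, the modified right-hand side of \eqref{main} is $O(h^{2-\theta})$ and tends to zero.

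On the other hand, $I_h\varphi\to\varphi$ in $H^1$ and $(\varphi,\xi_h)_1=(\varphi-\Delta\varphi,\xi_h)_0\to0$. Thus $(\varphi,\psi_h)_1\to1$ and $\|\psi_h\|_1^2\to2$. Every $u_\ell^n$ is a multiple of $\psi_h$, so the left-hand side of \eqref{main} is at least
\[
T\min_{c\in\R}\|\varphi-c\psi_h\|_1^2=T\Big(1-\frac{(\varphi,\psi_h)_1^2}{\|\psi_h\|_1^2}\Big)\longrightarrow\frac T2.\qedhere
\]
\end{proof}

The example uses the freedom, allowed both here and in \cite{MO}, to take any tensor satisfying \eqref{LRTD}. It does not rule out a better bound for a particular compression algorithm.

\end{document}
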